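# Constrained Maximum Correntropy Filtering in Finite Precision: Stability Depends on the Arithmetic of the Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constrained adaptive filters project their weights onto the constraint plane at every iteration so that quantization errors cannot build up. This paper asks whether that protection survives in the constrained maximum correntropy criterion (CMCC) algorithm. Suppose that the inputs are Gaussian, that the constraint leaves at least two free directions and fixes no tap, and that the weights are stored with $b$ fractional bits by stochastic rounding. If the points with dyadic coordinates are dense in the constraint plane, the mean square deviation (MSD) is bounded for all large $b$, throughout the usual step-size range. For every other constraint the weights diverge in probability and the MSD grows at least like $n^{2/3}$, whatever the word length, step-size and kernel bandwidth. No moment or symmetry of the noise is assumed. Rounding to nearest is not a remedy: we give a four-tap filter that diverges almost surely for every sufficiently long word. Finally, we show that skipping the projection on rejected samples restores stability under stochastic rounding for every constraint.

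## I. Introduction

Linearly constrained adaptive filters are used in beamforming, linear-phase system identification and interference suppression. Their standard form is Frost's constrained least mean square (CLMS) algorithm [1], which returns the weights to the constraint plane at each iteration so that round-off errors do not accumulate. Peng, Chen, Sun, Ser and Lin [2] name this error correction as the main benefit of constrained filters. They combine it with the maximum correntropy criterion (MCC) [3] to obtain the CMCC algorithm, which resists impulsive noise.

The stability analyses of CMCC in [2] and of unconstrained correntropy filters in [4] assume exact arithmetic. Classical fixed-point analyses treat round-off as additive noise and evaluate a steady-state error [5], [6]. Weight drift is known for LMS when the input excitation is insufficient [7]. Stochastic rounding has been studied for gradient methods without linear equality constraints [8]–[10]. In that setting the rounding variance is bounded by a multiple of the size of the update [8, Lemma 1], so a filter that stops updating also stops making rounding errors.

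A projection removes this safeguard. Far from the optimum, the correntropy kernel rejects almost every sample, and the restoring force is very weak. The projection nevertheless keeps moving the weights off the grid, so they are rounded again and again. Errors normal to the plane are corrected, but errors along it may accumulate. A white-noise model cannot decide whether they do, because the rounding variance vanishes at grid points and a typical plane passes arbitrarily close to such points. To our knowledge, this question has not been considered before.

The contributions of this paper are the following:

- First, we determine exactly which constraints allow CMCC with stochastic rounding to be stable at long word lengths. They are those whose plane contains a dense set of dyadic points. CLMS has no such restriction.
- Second, we show that divergence also occurs under rounding to nearest, where it results from a systematic bias.
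- Finally, we give a one-line modification that is stable under stochastic rounding for every constraint.

The proofs use drift criteria for Markov chains, in the tradition of Foster and Lamperti [11], [12]. The main new ingredient is a convex test function with corners along a family of lattice hyperplanes.

Section II describes the finite-precision algorithm, and Section III analyzes its convergence. Section IV gives examples, and Section V concludes. Supporting derivations are in the Appendices.

## II. CMCC Algorithm in Finite Precision

### A. CMCC Algorithm

An unknown system with $M$ taps produces $d(n)=W^{*T}X(n)+\upsilon(n)$. The filter weights are constrained to the plane $\mathcal A=\{W:C^TW=f\}$, where $C$ is $M\times K$ of rank $K$. Let

$$L=\ker C^T,\quad N=M-K,\quad P=\mathbf I_M-C(C^TC)^{-1}C^T,\quad Q=C(C^TC)^{-1}f .$$

With step-size $\eta>0$, bandwidth $\sigma>0$ and error $e(n)=d(n)-W^T(n-1)X(n)$, the CMCC algorithm [2] computes

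$$U(n)=P\left[W(n-1)+\eta\,\psi(e(n))X(n)\right]+Q,\qquad \psi(e)=e\exp\left(-\frac{e^2}{2\sigma^2}\right),\tag{1}$$

and sets $W(n)=U(n)$. The choice $\psi(e)=e$ gives CLMS.

### B. Rounding of the Weights

We let (1) be evaluated exactly and round only the stored weights to the grid $\mathcal G=\Delta\mathbb Z^M$:

$$W(n)=U(n)+q(n)\in\mathcal G .\tag{2}$$

The initial vector $W(0)$ is obtained by rounding $Q$. Overflow is not modeled. A word with $b$ fractional bits has $\Delta=2^{-b}$.

Except in Section III-D and Appendix D, we use *stochastic rounding*. Independently for each $i$, the entry $U_i$ is rounded up with probability $\{U_i/\Delta\}$ and down otherwise, where $\{\cdot\}$ is the fractional part. Then $E[q\mid U]=0$. With $\theta(t)=\{t\}(1-\{t\})$, the rounding variance along the plane is

$$v(U)=E\left[\|Pq\|^2\mid U\right]=\Delta^2\sum_{i}P_{ii}\,\theta(U_i/\Delta)\le N\Delta^2/4 .\tag{3}$$

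The MSD is $S(n)=E\|W(n)-W_{opt}\|^2$, with $W_{opt}$ as in [2]. Any other fixed reference vector gives the same conclusions.

### C. Arithmetic of the Constraint

We call $L$ *rational* if it is spanned by integer vectors. A point is *dyadic* if it lies in $2^{-b}\mathbb Z^M$ for some $b$. We call the constraint *dyadic* if the dyadic points of $\mathcal A$ are dense in $\mathcal A$. Equivalently, $L$ is rational and $\mathcal A$ contains a dyadic point. Define

$$\delta=\inf\left\{\|Pm\|:\ m\in\mathbb Z^M,\ Pm\ne0\right\}.\tag{4}$$

We need two facts.

1) *If $L$ is not rational, then $\delta=0$.* Indeed, if $\delta>0$, the group $P\mathbb Z^M$ is discrete and so has rank $N$. The kernel $\mathbb Z^M\cap L^\perp$ then has rank $K$, which makes $L^\perp$ and $L$ rational.

2) *If $L$ is rational and $\mathcal A\cap\mathcal G=\emptyset$, then $\operatorname{dist}(\mathcal A,\mathcal G)>0$.* Here $P$ is a rational matrix, so $(\mathbf I_M-P)\mathcal G$ is a lattice, and this lattice does not contain $Q$.

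## III. Convergence Analysis

We make the following assumptions:

1) The inputs $X(n)$ are independent $\mathcal N(0,\mathbf R)$ vectors, with $\mathbf R$ positive definite.
2) The noise is i.i.d., independent of the inputs, and not almost surely zero. Its distribution is otherwise arbitrary.
3) $N\ge2$, and the constraint fixes no individual tap, that is, $P_{ii}>0$ for all $i$.

Let $\Upsilon=P\mathbf RP$, and let $\lambda_{min}$ and $\lambda_{max}$ be its extreme eigenvalues on $L$.

The weights form a Markov chain on the grid points within distance $\Delta\sqrt M$ of $\mathcal A$. For a state $W$ we write

$$\omega=PW+Q,\quad a=W-W^*,\quad y=Pa,\quad u=y/\|y\|,\quad s^2=a^T\mathbf Ra .$$

The vector $\omega-y$ is constant and $a-y$ is bounded. Hence $s$ is comparable to $\|y\|$ when $\|y\|$ is large, and only finitely many states have $\|y\|$ below a given bound. One iteration maps $\omega$ to

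$$\omega'=\omega+\xi+Pq,\qquad \xi=\eta\psi(e)PX,\qquad e=\upsilon-a^TX .\tag{5}$$

For a function $G$ on $\mathcal A$, its drift is $\mathcal DG=E[G(\omega')-G(\omega)\mid W]$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\|y\|\to\infty$, uniformly over states, with all parameters and the noise law fixed. The letters $c,c'$ denote positive constants that may change between occurrences.

### A. Behavior Far From the Optimum

Let $\mathbf S_a=\mathbf R-\mathbf Raa^T\mathbf R/s^2$, the covariance of $X$ given $a^TX$.

**Lemma 1.** For every unit vector $\nu\in L$ and all $k>0$, $\gamma\ge0$,

$$E\xi=-\frac{\eta\sigma^3}{s^3}(1+o(1))\,P\mathbf Ra,\tag{6}$$

$$E\xi\xi^T=\frac{\eta^2\sigma^3}{2\sqrt2\,s}\left(P\mathbf S_aP+o(1)\right),\tag{7}$$

$$E|\nu^T\xi|=\frac{2\eta\sigma^2}{\pi s}\left(\sqrt{\nu^T\mathbf S_a\nu}+o(1)\right),\tag{8}$$

$$E\left[\|\xi\|^ke^{\gamma\|\xi\|}\right]=O(1/s).\tag{9}$$

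If $\eta\operatorname{tr}\Upsilon\le2$, then for large $\|y\|$,

$$E\|y+\xi\|^6-\|y\|^6\le-3.6\,\eta\sigma^3\|y\|^4/s .\tag{10}$$

Both (9) and (10) remain true if $\psi(e)$ is set to zero for $|e|>3\sigma$.

The derivation is in Appendix A. Since $\mathbf S_a=\mathbf S_u+o(1)$ and $x^T\mathbf S_ux=\min_{z\in\mathbb R}(x-zu)^T\mathbf R(x-zu)$, every unit vector $\nu\in L$ also satisfies

$$\nu^T\mathbf S_a\nu\ge\lambda_{min}\left(1-(u^T\nu)^2\right)+o(1).\tag{11}$$

The following drift criteria are proved in Appendix B.

**Lemma 2.**

(i) Suppose that $G\ge0$ has polynomial growth and that $\mathcal DG\le-c\|y\|^3$ for large $\|y\|$. Then $\sup_nS(n)<\infty$.

(ii) Suppose that $G\ge\|y\|^2$ is a quadratic form in $y$ plus a bounded function, and that $\mathcal DG\ge c/\|y\|$ for large $\|y\|$. Then $\|W(n)\|\to\infty$ in probability, and $S(n)\ge c'n^{2/3}$ for large $n$.

### B. Accumulation of Rounding Errors

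Define

$$h_*=4\pi\sigma\,\frac{\sqrt{\lambda_{max}}}{\lambda_{min}}\left(1+\frac{3}{\eta\lambda_{min}}\right).$$

**Theorem 1.** Suppose that (a) $\operatorname{dist}(\mathcal A,\mathcal G)>0$, or (b) $\Delta>h_*\delta$. Then $\|W(n)\|\to\infty$ in probability, and for all large $n$,

$$c\,n^{2/3}\le S(n)\le c'n .$$

Under (a), the lower bound improves to $S(n)\ge cn$.

*Proof.* By (5)–(7), for any constraint,

$$\mathcal D\|y\|^2=E\,v(\omega+\xi)+O\left(\frac1{1+\|y\|}\right).\tag{12}$$

With (3), this gives the upper bound. Under (a), assumption 3) shows that $v$ has a positive lower bound on $\mathcal A$, so Lemma 2(ii) applies to $G=\|y\|^2$. The expectation of the last term in (12) then tends to zero with $n$, and summing (12) gives the linear lower bound.

Under (b), choose $m\in\mathbb Z^M$ with $Pm\neq0$ and $h=\Delta/\|Pm\|>h_*$. Put $\nu=Pm/\|Pm\|$, and write $x_\perp=(P-\nu\nu^T)x$. With $\beta=2+12/(\eta\lambda_{min})$, define

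$$G(\omega)=2(\nu^Ty)^2+\beta\|y_\perp\|^2+h^2\,\theta(m^T\omega/\Delta).\tag{13}$$

On $\mathcal A$, the quantity $m^T\omega/\Delta$ equals $\nu^Ty/h$ plus a constant. The function $t^2+\theta(t)$ interpolates $t^2$ linearly between the integers, so it is convex. Therefore $G-\|y\|^2$ is convex on $\mathcal A$. Jensen's inequality, applied to the rounding error, gives

$$\mathcal DG\ge E\left[G(\omega+\xi)-G(\omega)\right]+E\,v(\omega+\xi).\tag{14}$$

Fix $\varepsilon\in(0,1/2)$, to be chosen below, and put $\rho=\varepsilon\Delta/\|m\|_1$. There are two cases.

*1) Some entry of $\omega$ is farther than $\rho$ from $\Delta\mathbb Z$.* Then $v(\omega)\ge\frac12\Delta\rho\min_iP_{ii}$. The functions $v$ and $\theta$ are Lipschitz, so Lemma 1 and (14) give $\mathcal DG\ge v(\omega)-O(1/s)$. This exceeds a positive constant for large $\|y\|$.

*2) Every entry of $\omega$ is within $\rho$ of $\Delta\mathbb Z$.* Then $m^T\omega/\Delta$ is within $\varepsilon$ of an integer. We have $\theta(z)\ge|z|-z^2$ for all real $z$, with equality for $|z|\le1$. Also $|z+x|-|z|\ge|x|-2\min(|z|,|x|)$. Hence, for $|z|\le\varepsilon$ and all $x$,

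$$\theta(z+x)-\theta(z)\ge|x|-x^2-2\sqrt{\varepsilon|x|}-2\varepsilon|x| .$$

Take $x=\nu^T\xi/h$. The resulting term $-(\nu^T\xi)^2$ is absorbed by the term $2(\nu^T\xi)^2$ from the quadratic part of (13). By (9) and (14),

$$\mathcal DG\ge E\left[4y^T\xi+2(\beta-2)y_\perp^T\xi+\beta\|\xi_\perp\|^2+h|\nu^T\xi|\right]-\frac{c\sqrt\varepsilon}{s},\tag{15}$$

where $c$ does not depend on $\varepsilon$.

Let $t=\|u_\perp\|\in[0,1]$ and $\kappa=\sqrt{\lambda_{max}/\lambda_{min}}$. The Cauchy–Schwarz inequality gives $u_\perp^T\mathbf Ru\le\kappa t\,u^T\mathbf Ru$. By (11) and $N\ge2$, up to $o(1)$ terms,

$$\nu^T\mathbf S_a\nu\ge\lambda_{min}t^2,\qquad \operatorname{tr}\left\{(P-\nu\nu^T)\mathbf S_a\right\}\ge\lambda_{min}(N-1-t^2)\ge\lambda_{min}(1-t).$$

By (6)–(8), the expectation in (15) is therefore at least $(\eta\sigma^3/s)(\ell(t)+o(1))$, where

$$\ell(t)=-4-2\beta\kappa t+\frac{\beta\eta\lambda_{min}}{2\sqrt2}(1-t)+\frac{2h\sqrt{\lambda_{min}}}{\pi\sigma}\,t .$$

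This function is affine. The choice of $\beta$ gives $\ell(0)>-4+3\sqrt2>0$. The inequality $h>h_*$ gives $2h\sqrt{\lambda_{min}}/(\pi\sigma)>4\kappa+2\beta\kappa$, so $\ell(1)>0$. Thus $\ell$ has a positive minimum on $[0,1]$.

Choose $\varepsilon$ small enough for this minimum to dominate the last term of (15). In both cases we obtain $\mathcal DG\ge c/\|y\|$ for large $\|y\|$, and Lemma 2(ii) applies. ∎

**Remark:** The rounding variance may be arbitrarily small in case 2). There, however, the state lies near a corner of $G$, and an update gains a first-order amount $h|\nu^T\xi|$. For an irrational subspace $h$ can be taken as large as needed, so no Diophantine condition is required.

### C. Mean Square Stability

**Theorem 2.** Let $L$ be rational. There is a constant $c_L>0$, depending only on $L$, such that $\sup_nS(n)<\infty$ whenever

$$\mathcal A\cap\mathcal G\ne\emptyset,\qquad \eta\operatorname{tr}\Upsilon\le2,\qquad \Delta\le c_L\,\sigma/\sqrt{\operatorname{tr}\Upsilon}.$$

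*Proof.* Translate by a grid point so that $\mathcal A=L$. Consider the *idle recursion*, which is (5) with $\xi=0$. Appendix C shows that, started from any $\omega$, it stops at a grid point $\omega+\Delta\zeta$. It also shows that $E\zeta=0$, and that for multi-indices with $|\alpha|\le6$ the moments $\mu_\alpha(\omega/\Delta)=E\zeta^\alpha$ are bounded and Lipschitz, with constants depending only on $L$. Define

$$G(\omega)=E\|y+\Delta\zeta\|^6=\|y\|^6+\sum_{2\le|\alpha|\le6}\frac{\Delta^{|\alpha|}}{\alpha!}\,\mu_\alpha(\omega/\Delta)\,\partial^\alpha\|y\|^6 .\tag{16}$$

By the Markov property, rounding and projecting do not change the expectation of $G$. Hence $\mathcal DG=E[G(\omega+\xi)-G(\omega)]$.

Only the terms with $|\alpha|=2$ in the sum have degree four in $y$, and the others have lower degree. By (9), the expected increment of the sum is at most

$$c'_L\,\Delta\|y\|^4E\|\xi\|+O(\|y\|^3/s),$$

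where $c'_L$ depends only on $L$. Summing (8) over an orthonormal basis of $L$ gives $E\|\xi\|\le\eta\sigma^2\sqrt{N\operatorname{tr}\Upsilon}/s$ for large $\|y\|$. With $c_L=3/(c'_L\sqrt N)$, the increment is at most $(3+o(1))\eta\sigma^3\|y\|^4/s$. Adding (10) gives $\mathcal DG\le-c\|y\|^3$, and Lemma 2(i) applies. ∎

Theorems 1 and 2, together with the two facts of Section II-C, give the main result.

**Corollary.** Let $\Delta=2^{-b}$.

1) If the constraint is dyadic and $\eta\operatorname{tr}\Upsilon\le2$, the MSD is bounded for all sufficiently large $b$.
2) If the constraint is not dyadic, then for every $b$, $\eta$ and $\sigma$, the weights diverge in probability and $S(n)\ge cn^{2/3}$ for large $n$.

**Remark:** The range $\eta\operatorname{tr}\Upsilon\le2$ contains the range $\eta\le2/(2\lambda_{max}+\operatorname{tr}\Upsilon)$ proposed in [2]. Within it, the divergence needs all three ingredients of the algorithm.

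- Without rounding, (10) shows that the time-averaged MSD is bounded.
- Without a constraint, $P=\mathbf I_M$ and Theorem 2 applies.
- Without the kernel, the algorithm is CLMS. For noise of finite variance and any bounded rounding error, the Gaussian fourth-moment formula gives
$$\mathcal D\|y\|^2\le-\eta\left[2-\eta(2\lambda_{max}+\operatorname{tr}\Upsilon)\right]y^T\Upsilon y+O(1+\|y\|).$$
The MSD of CLMS is thus bounded for every constraint when $\eta<2/(2\lambda_{max}+\operatorname{tr}\Upsilon)$.

### D. Rounding to Nearest

One might attribute the divergence to the randomness of the rounding rule. The next result, proved in Appendix D, shows that the usual deterministic rule can fail as well.

**Theorem 3.** Let $M=4$, and let the constraint be

$$w_1+2w_2=w_3+2w_4=\tfrac13 .\tag{17}$$

Suppose that $W^*$ satisfies (17) and that each stored weight is rounded to the nearest multiple of $2^{-b}$. For all $\eta$, $\sigma$ and $\mathbf R$ there is $b_0$ such that $\|W(n)\|\to\infty$ almost surely for every $b\ge b_0$.

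**Remark:** Averaged over the plane, a single rounding is unbiased. But the projection at the next iteration sometimes triggers a second rounding step, always in the same direction. Far from the optimum, this bias outweighs the restoring force.

### E. A Gated CMCC Algorithm

Both failures arise in iterations that carry almost no information. We therefore skip them:

$$W(n)=\begin{cases}U(n)+q(n),&|e(n)|\le3\sigma,\\ W(n-1),&|e(n)|>3\sigma.\end{cases}\tag{18}$$

Discarding large errors is familiar from M-estimate filters [13]. The point here is that the projection and the rounding are skipped too. Every stored vector is still within $\Delta\sqrt M$ of $\mathcal A$.

**Theorem 4.** If $\eta\operatorname{tr}\Upsilon\le2$ and $N\Delta^2\le\eta\sigma^2/3$, then (18) with stochastic rounding satisfies $\sup_nS(n)<\infty$ for every constraint.

*Proof.* Take $G=\|y\|^6$, whose Hessian has norm $30\|y\|^4$. By (3), one rounding increases its expectation by at most $\frac{15}4N\Delta^2(\|y\|+\|\xi\|+\Delta\sqrt M)^4$. The density of $e$ is at most $1/(\sqrt{2\pi}s)$, so a rounding occurs with probability at most $6\sigma/(\sqrt{2\pi}s)$. By (9), for large $\|y\|$, rounding contributes at most

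$$9N\Delta^2\sigma\|y\|^4/s\le3\eta\sigma^3\|y\|^4/s$$

to the drift. The gated form of (10) and Lemma 2(i) complete the proof. ∎

## IV. Examples

The examples below follow from the results of Section III for stochastic rounding. "Stable" refers to the first alternative of the Corollary and "divergent" to the second.

### A. Linear System Identification

The linear-phase constraint $w_i=w_{M+1-i}$, with $M\ge3$, is dyadic and hence stable. This is the constraint of the array experiment in [2].

A prescribed DC gain $\sum_iw_i=f$, with $M\ge3$, is stable exactly when $f$ is a dyadic rational. For $f=1/3$, the MSD grows linearly at every word length.

There are only countably many rational subspaces. Consequently, for $1\le K\le M-2$, Lebesgue-almost every matrix $C$ is divergent for every $f$.

### B. Beamforming Application

Take a half-wavelength uniform linear array with $M\ge4$ real weights, and impose a null in the direction $\varphi\in(0^\circ,90^\circ)$. The constraint says that the weight polynomial is divisible by $z^2-2z\cos(\pi\sin\varphi)+1$.

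This is the unique monic polynomial of least degree in $L$, and its shifts span $L$. Thus $L$ is rational exactly when $\cos(\pi\sin\varphi)$ is rational.

A null at $30^\circ$ is therefore stable. A null at $60^\circ$ is divergent, because $e^{i\pi\sqrt3/2}$ is transcendental by the Gelfond–Schneider theorem.

### C. Word-Length Selection

Replacing an irrational constraint by an accurate rational approximation has a cost. Let $K=1$, and let $C$ have coprime integer entries. The lattice $P\mathbb Z^M$ has covolume $1/\|C\|$ in $L$, so Minkowski's theorem gives $\delta\le\sqrt N\|C\|^{-1/N}$. By Theorem 1(b), a bounded MSD requires

$$b\ge\frac1N\log_2\|C\|-\log_2\left(h_*\sqrt N\right).$$

In contrast, the word length required in Theorem 4 involves no arithmetic property of the constraint.

## V. Conclusion

The projection in CMCC keeps the stored weights near the constraint plane, but it can make rounding errors accumulate along that plane. Under stochastic rounding, long words prevent this exactly when the constraint is dyadic. Divergence also occurs under rounding to nearest. Skipping the write on rejected samples gives a bounded MSD under stochastic rounding for all constraints.

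These results concern long-run behavior. We have not estimated the time before the weights leave a neighborhood of the optimum, which may be very long for a fine grid. The exact growth exponent for irrational constraints, the case $N=1$, and a full classification for rounding to nearest remain open.

## Appendix A: Derivation of (6)–(10)

Write $X=Z\mathbf Ra/s+X'$, where $Z=a^TX/s$ is standard normal and $X'\sim\mathcal N(0,\mathbf S_a)$ is independent of $(Z,\upsilon)$. Then $e=\upsilon-sZ$. Let $\phi$ be the standard normal density. If $j$ is integrable, $w$ is continuous and $w\phi$ is bounded, dominated convergence gives

$$s\,E[j(e)w(Z)]=E\int j(x)\,(w\phi)\!\left(\frac{\upsilon-x}{s}\right)dx\ \longrightarrow\ \frac{w(0)}{\sqrt{2\pi}}\int j .\tag{19}$$

No moment of $\upsilon$ is needed. The convergence is uniform over functions $j$ with a common integrable majorant.

In particular, terms containing a positive power of $|Z|$ contribute $o(1/s)$. Since $\int\psi^2=\sqrt\pi\sigma^3/2$ and $\int|\psi|=2\sigma^2$, we obtain (7) and (8). For (9), use $\|\xi\|\le c|\psi(e)|(|Z|+\|X'\|)$, the boundedness of $\psi$, and the integrability of $|\psi|^k$.

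For (6), let $\chi(z)=z\phi(z)$. Its derivative is bounded and continuous, and $\int\psi=0$. Hence

$$s^2E[\psi(e)Z]=E\int\psi(x)\,s\left[\chi\!\left(\frac{\upsilon-x}s\right)-\chi\!\left(\frac\upsilon s\right)\right]dx\ \longrightarrow\ -\phi(0)\int x\psi(x)\,dx=-\sigma^3 .$$

Now (6) follows from $E\xi=\eta E[\psi(e)Z]\,P\mathbf Ra/s$.

For (10), expand the sixth power and use (9):

$$E\|y+\xi\|^6-\|y\|^6=3\|y\|^4E\left[2y^T\xi+\|\xi\|^2\right]+12\|y\|^2E(y^T\xi)^2+O(\|y\|^3/s).$$

Since $\mathbf S_aa=0$ and $a-y$ is bounded, (7) gives $E(y^T\xi)^2=o(\|y\|^2/s)$. The right side therefore equals

$$\frac{\eta\sigma^3\|y\|^4}{s}\left[-6+\frac{3\eta\operatorname{tr}\{P\mathbf S_a\}}{2\sqrt2}+o(1)\right].$$

The second term in brackets is below $2.13$, because $\mathbf S_a\preceq\mathbf R$.

Truncating $\psi$ at $3\sigma$ keeps it odd and decreases $\int\psi^2$. It multiplies $\int x\psi$ by $\int_{-3}^3z^2\phi(z)\,dz>0.97$. Since $-5.82+2.13<-3.6$, (10) holds in both cases.

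## Appendix B: Proof of Lemma 2

*Part (i).* Put $F=(1+\|y\|)^3$. Then $\mathcal DG\le-cF$ outside a finite set $\mathcal B$. Let $\tau$ be the first time $n\ge1$ at which the chain is in $\mathcal B$. Summing the drift inequality shows that

$$A(W)=E_W\sum_{n<\tau}F(W(n))<\infty$$

for every state $W$. Decomposing according to the last visit to $\mathcal B$ up to time $n$ gives

$$E_WF(W(n))\le A(W)+\sum_{W'\in\mathcal B}A(W'),$$

which is a bound independent of $n$.

*Part (ii).* Choose $G_0$ so that the drift inequality holds wherever $G>G_0$, and put $V=\max(G-G_0,0)$. Where $G>G_0$, we have $\mathcal DV\ge\mathcal DG$.

From every state, $\xi$ is unbounded. Indeed, $e$ is not almost surely zero, and since $N\ge2$, the vector $PX$ has a nondegenerate Gaussian component independent of $e$. Hence $\mathcal DV>0$ at the finitely many states with $G\le G_0$. It follows that, at all states,

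$$\mathcal DV\ge c\,(1+V)^{-1/2}.\tag{20}$$

By Jensen's inequality, $x_n=1+EV(W(n))$ satisfies $x_{n+1}\ge x_n+cx_n^{-1/2}$. Thus $x_{n+1}^{3/2}\ge x_n^{3/2}+3c/2$, which proves the lower bound on $S(n)$.

Suppose that a stationary distribution $\Pi$ exists. Let $T_k(x)=kx/(k+x)$ for $k\ge1$, and let $V'$ be the value of $V$ after one step. Direct calculation gives

$$\mathcal D\,T_k(V)=\frac{k^2\,\mathcal DV}{(k+V)^2}-E\left[\frac{k^2(V'-V)^2}{(k+V)^2(k+V')}\right].$$

The increments of $y$ have uniformly bounded fourth moments, so $E(V'-V)^2\le c'(1+V)$. The last expectation is therefore at most $c'(1+V)/(k+V)$. Thus $\mathcal DT_k(V)\ge-c'$, and $\mathcal DT_k(V)\to\mathcal DV$ pointwise as $k\to\infty$.

Since $T_k$ is bounded, $\int\mathcal DT_k(V)\,d\Pi=0$. Fatou's lemma gives $\int\mathcal DV\,d\Pi\le0$, contradicting (20).

The countable chain therefore has no positive recurrent state. The probability of being at any given state then tends to zero, and so $\|W(n)\|\to\infty$ in probability.

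## Appendix C: Properties of the Idle Recursion

Rescale so that $\Delta=1$. The idle recursion is a martingale on $L$ with increments bounded by $\sqrt M$. Its absorbing points include $\Lambda=L\cap\mathbb Z^M$, and its law commutes with translation by $\Lambda$.

Every point can reach $\Lambda$. If $\omega\notin\Lambda$, then with positive probability each entry is rounded toward zero. The resulting integer vector $w$ satisfies $\|Pw\|\le\|w\|<\|\omega\|$. Repeating this produces strictly decreasing nonnegative integers $\|w\|^2$, until $\Lambda$ is reached.

After one step the recursion lies in $P\mathbb Z^M$, which is finite modulo $\Lambda$ because $L$ is rational. The absorption time therefore has an exponential tail, uniformly in the starting point. Hence $\zeta$ has uniformly bounded moments, and $E\zeta=0$ by optional stopping.

Finally, let $\|\omega_1-\omega_2\|\le1$. Round both points as $\lfloor\omega_j+z\rfloor$, with a common $z$ uniform on $[0,1)^M$. The results agree with probability at least $1-\|\omega_1-\omega_2\|_1$. On agreement, let the two recursions coincide, so that their displacements $\zeta$ differ by $\omega_1-\omega_2$. On disagreement, the conditional moments remain uniformly bounded. This proves that each $\mu_\alpha$ is Lipschitz.

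## Appendix D: Proof of Theorem 3

*1) The rounding map.* The fractional part of $2^b/3$ is $1/3$ or $2/3$. After a possible sign change of $(W,W^*,X)$ and a translation by a grid point, each pair of taps is constrained to the line $\Delta(2x+\frac13,-x)$, $x\in\mathbb R$. Let $x_j$ be the coordinate of $\omega$ in pair $j\in\{1,2\}$, and let $\nu_j\in L$ be the unit vector $(2,-1)/\sqrt5$ in that pair. The update adds $k_j=\nu_j^T\xi/(\sqrt5\Delta)$ to $x_j$.

The table shows the effect of rounding and projecting over one period. It also defines a function $H$, which we extend by $H(x+1)=H(x)+1$. Ties have probability zero.

| $x$ before rounding | Stored pair$/\Delta$ | $x$ after projection | $H(x)$ |
|---|---|---|---|
| $(-5/12,\,1/12)$ | $(0,0)$ | $-2/15$ | $-2/15$ |
| $(1/12,\,1/2)$ | $(1,0)$ | $4/15$ | $4/15$ |
| $(1/2,\,7/12)$ | $(1,-1)$ | $7/15$ | $11/30$ |

The mean of $H(x)-x$ over a period is $-1/120$.

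For a stored pair, let $p_j$ be minus the corresponding value of $H$. In one iteration, $p_j$ increases by

$$\Gamma(k_j)=H(x_j)-H(x_j+k_j),$$

plus an additional $1/10$ if the stored pair is of the third type. Each possible $x_j$ is interior to an interval of the first column, so $|\Gamma(k)|\le c|k|$.

*2) The bias.* Suppose that the stored pair is of the first or second type, so that $H(x_j)=x_j$. For a standard normal $Z'$, put $B(z)=E\,\Gamma(zZ')$. Then $|B(z)|\le cz$ for $z\geq0$. As $z\to\infty$, the variable $zZ'$ becomes uniform modulo one, so $B(z)\to1/120$. We claim that

$$\int B\left(\gamma|\psi(x)|\right)dx\to+\infty\qquad(\gamma\to\infty).\tag{21}$$

Choose $z_0$ with $B\ge1/240$ on $[z_0,\infty)$. The measure of $\{\gamma|\psi|\ge z_0\}$ tends to infinity. On its complement, the interval $|x|\le\sigma$ contributes at most $2c\sigma z_0$ in absolute value. The same bound holds for the two tails, because $\int_x^\infty\psi=\sigma^2\psi(x)/x$. This proves (21).

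Now let $\tau_j^2=\nu_j^T\mathbf S_a\nu_j$, and suppose that $\tau_j^2\ge\lambda_{min}/6$. Given $(e,Z)$, the variable $\nu_j^TX$ is Gaussian with variance $\tau_j^2\le\lambda_{max}$ and mean at most $c|Z|$ in absolute value. Replacing this mean by zero shifts a Gaussian density whose variance is bounded below. Since $|\Gamma(k)|\le c|k|$, it changes the conditional expectation of $\Gamma(k_j)$ by at most $c'|\psi(e)|(|Z|+Z^2)$. By (19),

$$E\,\Gamma(k_j)=\frac1{\sqrt{2\pi}\,s}\left[\int B\!\left(\frac{\eta\tau_j|\psi(x)|}{\sqrt5\,\Delta}\right)dx+o(1)\right].$$

By (21), there is $b_0$ such that the integral is at least $1$ for all $b\ge b_0$ and all such $\tau_j$. Fix $b\ge b_0$.

*3) A supermartingale.* Let $p_j'$ be the next value of $p_j$. By (9), $E[\Gamma^2e^{|\Gamma|}]=O(1/s)$. Use $e^{-x}\le1-x+x^2e^{|x|}$ for the first two types, and the additional $1/10$ for the third. For a sufficiently small fixed $\varepsilon>0$ and large $\|y\|$, this gives

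$$E\,e^{-\varepsilon(p'_j-p_j)}\le\begin{cases}1-c/s,&\text{if }\tau_j^2\ge\lambda_{min}/6,\\ 1+c'/s,&\text{in all cases.}\end{cases}\tag{22}$$

Put $V=e^{-\varepsilon p_1}+e^{-\varepsilon p_2}$, and consider the region $\mathcal R=\{p_1,p_2\ge r\}$ for large $r$. We have $y=-\sqrt5\Delta(p_1\nu_1+p_2\nu_2)+O(1)$. By (11), the first line of (22) applies in $\mathcal R$ whenever $p_j\le2p_{3-j}$.

If this holds for both $j$, then $\mathcal DV\le0$. Otherwise, say $p_2>2p_1$. Then $e^{-\varepsilon p_2}\le e^{-\varepsilon r}e^{-\varepsilon p_1}$, and (22) again gives $\mathcal DV\le0$ once $r$ is large.

Outside $\mathcal R$ we have $V\ge e^{-\varepsilon r}$. By the supermartingale inequality, a chain started with $V<e^{-\varepsilon r}$ stays in $\mathcal R$ forever with positive probability.

*4) Transience.* Fix a state $W$, and enlarge $r$ so that $W\notin\mathcal R$. In the original coordinates $C^TW$ is dyadic and $C^TW^*$ is not, so $a\notin L$. Hence $(a^TX,PX)$ is a nondegenerate Gaussian vector in $\mathbb R\times L$, and $\xi$ has full support in $L$.

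With positive probability, the chain therefore jumps from $W$ to a state with $V<e^{-\varepsilon r}$ and never returns. Every state is transient. Since bounded sets contain finitely many states, $\|W(n)\|\to\infty$ almost surely. ∎
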